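# An Exact Stability Ceiling for Causal IPD Flow Watermarking at One Bit per Packet and a Fixed Jitter Margin

Claude

*Autonomous unpublished manuscript*

**Abstract**—A watermark carried by inter-packet delays (IPDs) can be written only by holding packets back, so its embedder is a queue and may be unstable. Dual-lattice quantization index modulation (QIM) with step $\Delta$ carries one bit per packet and tolerates IPD jitter below $\Delta/4$. Cao, Cheng and Liu found its stability ceiling $\Delta<4\mu$, where $\mu$ is the mean IPD. Their proofs cover i.i.d. and Markov-modulated traffic under small-set conditions and exclude $\Delta=4\mu$. We treat all stationary ergodic traffic with $0<\mu<\infty$ and independent fair bits, and call an embedder stable if its packet delays are tight. We prove that a stable embedder with the same rate and worst-case jitter margin exists if and only if $\Delta<\beta\mu$, where $\beta\approx6.807$ is explicit. One causal embedder, which uses no traffic statistics, is stable on this whole range. The converse includes the boundary and allows noncausal embedders. For dual-lattice QIM itself, we prove that $\Delta<4\mu$ is necessary and sufficient without further hypotheses. For all but countably many steps in that range, its steady state is unique and equals a classical waiting time plus an independent uniform variable.

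## I. Introduction

A flow watermark lets an operator recognize a flow after it has passed through encrypted relays. The operator alters packet timing at one point and reads the alteration at another [2]. Since no packet can leave before it arrives, each alteration adds *dwell*, the time a packet spends in the embedder. A scheme is usable on long flows only if the dwell stays under control.

Cao, Cheng and Liu [1] posed this as a queueing problem. Their embedder makes each output IPD an even or odd multiple of $\Delta/2$, according to the bit. A larger step $\Delta$ resists more jitter but loads the queue more heavily. Under their hypotheses, the queue is stable for $\Delta<4\mu$ and unstable for $\Delta>4\mu$.

Three questions follow. (i) Does the criterion hold for all stationary ergodic traffic, and what happens at equality? (ii) What is the steady state, and when is it unique? (iii) Is $4\mu$ the largest step available at this rate and jitter margin?

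We answer all three for stationary ergodic traffic with finite positive mean and independent fair bits. Stability means tightness of the dwell.

1. **The criterion, including its boundary** (Lemma 1, Theorem 2). Dual-lattice QIM is stable exactly when $\Delta<4\mu$. At equality the dwell tends to infinity in probability. The proof also gives the thresholds for dithered, biased, $M$-ary and distortion-compensated QIM.

2. **The steady state** (Theorem 3, Corollary 4). For $\Delta<4\mu$ we classify all stationary regimes and prove uniqueness outside a countable set of steps. For i.i.d. traffic we give necessary and sufficient conditions for uniqueness and for convergence in law.

3. **The optimal ceiling** (Theorem 5, the main result). At one bit per packet and worst-case jitter margin $\Delta/4$, stable embedding is possible exactly when $\Delta<\beta\mu$. Here $\beta=2/m_*\approx6.807$, and $m_*\approx0.2938$ solves
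$$H(m):=(1+m)\log_2(1+m)-m\log_2m=1 .$$
This ceiling is about 70% higher than that of [1], and no embedder exceeds it.

Section II reviews earlier work, and Section III sets up the model. Section IV proves the results, Section V gives worked examples, and Section VI concludes.

## II. Related Work

### A. Flow watermarking and QIM

QIM is due to Chen and Wornell [3]. Wang and Reeves [2] used quantized IPDs to correlate flows. Gong, Rodrigues and Kiyavash [4] combined a delay-only QIM rule with codes for packet insertions and deletions. Their main concerns are robustness and visibility.

### B. Timing channels

Anantharam and Verdú [5] studied communication through packet timing. Sellke et al. [6] used geometric codes with regularly spaced IPD values against bounded timing noise. The function $H$ is the entropy of a geometric law, and its role for a sender that creates its own packets is classical.

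A watermark embedder must instead wait for the host's packets. Soltani et al. [7] handle this for renewal traffic by building a backlog before transmitting. The save-and-transmit scheme for energy harvesting [8] is similar. Such reserves grow with the code length, whereas we require tight dwell over an infinite horizon.

Our construction borrows modulo encoding, used for a related timing channel in [9], enumerative coding [10], and length headers in the spirit of [11]. It combines them with gated service.

### C. Embedding queues and stability tools

We use Lindley's recursion [12] and Loynes' backward construction [13]. For the ordinary queue, the exceptional stable cases at zero drift are classical [13], [14]; see also [15].

Lattice QIM can be viewed as a queue whose idle server takes repeated vacations of length $\Delta$. For independent input, the decomposition of the waiting time in vacation queues goes back to Gelenbe and Iasnogorodski [16], Doshi [17] and Fricker [18]. Servi [19] noted that the steady state of a vacation queue can depend on its initial state.

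For dependent input we use the Fourier method for circle extensions of Anzai [20] and Furstenberg [21]. The mixing step in Theorem 3 is a special case of a theorem of Rudolph [22], and we include a short proof.

### D. Feasibility of causal embedding

The closest results are [1, Thms. 2 and 3], proved by drift arguments under irreducibility and small-set conditions. That paper announces the stationary ergodic case, but its proof covers finite-state Markov modulation. It leaves the critical boundary and a unified treatment of QIM variants open, and it does not optimize over embedders.

Irreducibility is a real restriction. Suppose the IPDs take countably many values, as timestamped data do. Then the dwell never leaves one coset of the countable group generated by these values and $\Delta/2$, so the chain on $[0,\infty)$ is not irreducible.

## III. A Queueing Model of the Embedder

### A. Embedding rules and the dwell recursion

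Packet $i$ arrives at $t_i$ and leaves at $t_i'\ge t_i$, with order preserved. The input IPD is $d_i=t_i-t_{i-1}$, and the output IPD is $d_i'=t_i'-t_{i-1}'\ge0$. As in [1], zero output IPDs are allowed. The dwell $\delta_i=t_i'-t_i$ starts from a constant $\delta_0\ge0$ and satisfies
$$\delta_i=\delta_{i-1}+d_i'-d_i. \tag{1}$$
An embedder is **stable** if
$$\lim_{B\to\infty}\ \sup_{n\ge0}\ \mathbb P(\delta_n>B)=0 .$$

Write $h=\Delta/2$. A **lattice rule** with offsets $a_i\in[0,\Delta)$ chooses
$$d_i'=\min\{q\in a_i+\Delta\mathbb N_0:\ q\ge d_i-\delta_{i-1}\}. \tag{2}$$
The **dual-lattice rule** of [1] has $a_i=hw_i$, where $w_i$ is the watermark bit.

Every lattice rule satisfies, with $G=\Delta$,
$$d_i'\ge a_i,\qquad\text{and}\qquad d_i'>a_i\ \Longrightarrow\ \delta_i<G. \tag{3}$$
Indeed, if $d_i'>a_i$, then the lattice point $d_i'-\Delta$ was too early. The same reasoning applies to rounding up in any unbounded discrete codebook with least point $a_i$ and gaps at most $G$. The other points of such a codebook may depend on the queue.

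### B. Basic assumptions

**Assumption 1 (Traffic).** The sequence $(d_i)_{i\in\mathbb Z}$ is nonnegative, stationary and ergodic, with mean $\mu\in(0,\infty)$.

**Assumption 2 (Bits).** The bits $w_i$ are i.i.d. and fair. They are independent of the pair formed by the traffic and any key.

The next assumption is used only for QIM-type rules.

**Assumption 3 (Minimum spacing).** Property (3) holds with a constant $G>0$ and $a_i\in[0,G]$. The input $(d_i,a_i)_{i\in\mathbb Z}$ is stationary and ergodic.

For the dual-lattice rule, Assumption 3 follows from the first two, because the product of a mixing system and an ergodic system is ergodic.

Let $(\Omega,\mathbb P)$ be the space of input sequences and $T$ its shift. Put
$$X_i=a_i-d_i,\qquad S_n=\sum_{i=1}^nX_i,\qquad W^*=\sup_{j\ge0}\sum_{i=-j+1}^{0}X_i .$$
The sequence $W_n^*=W^*\circ T^n$ satisfies $W_n^*=(W_{n-1}^*+X_n)^+$ in $[0,\infty]$. We write $\langle y\rangle\in[0,\Delta)$ for the residue of $y$ modulo $\Delta$.

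## IV. Stable Embeddability and the Optimal Range of $\Delta$

We first state the decoding requirement that all embedders must share. We then analyze the QIM queue, and finally optimize over embedders.

### A. Decoding feasibility

In general, an embedder is any measurable map from the traffic, the bits and a key to send times as in Section III-A.

Call it **$\Delta$-decodable** if, for each $\eta\in(0,1)$, there are decoders $\mathcal D_n$ such that, on events of probability tending to one,
$$\mathcal D_n(d_1'+\xi_1,\dots,d_n'+\xi_n)=(w_1,\dots,w_{\lceil(1-\eta)n\rceil})\quad\text{for all }\xi\in(-\Delta/4,\Delta/4)^n. \tag{4}$$
This is what we mean by one bit per packet with margin $\Delta/4$.

The decoders may depend on the traffic and the key. They are **blind** if they use neither. The dual-lattice rule is $\Delta$-decodable with a blind decoder.

### B. Comparison with a classical queue

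The Lindley identity in [1] has increments that depend on the queue state. The following comparison uses only the exogenous increments $X_i$.

**Lemma 1 (Pathwise comparison).** *Suppose (3) holds. Choose $W_0\ge0$ with $W_0\le\delta_0<W_0+G$, and let $W_n=(W_{n-1}+X_n)^+$. Then, for all $n$,*
$$W_n\le\delta_n<W_n+G. \tag{5}$$
*For a lattice rule, with $G=\Delta$,*
$$\delta_n=W_n+\langle\delta_0+S_n-W_n\rangle. \tag{6}$$

*Proof.* We use induction. By (1) and (3), $\delta_n\ge(\delta_{n-1}+X_n)^+\ge W_n$. If $d_n'>a_n$, then $\delta_n<G\le W_n+G$. Otherwise
$$\delta_n=\delta_{n-1}+X_n<W_{n-1}+X_n+G\le W_n+G.$$

For a lattice rule, $d_i'\equiv a_i\pmod\Delta$, so $\delta_n\equiv\delta_0+S_n$. Exactly one point of $[W_n,W_n+\Delta)$ has this residue. ∎

Thus the accumulated effect of rounding is less than one step, however long the flow.

### C. Stability: ergodic traffic and the critical boundary

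**Theorem 2 (Stability criterion).** *Under Assumptions 1 and 3, the embedder is stable if and only if one of the following holds:*

*(i) $\mathbb Ea_1<\mu$;*

*(ii) $\mathbb Ea_1=\mu$, and $X_1=g\circ T-g$ a.s. for some measurable $g:\Omega\to[0,\infty)$.*

*Otherwise $\delta_n\to\infty$ in probability. Case (ii) is impossible if the $a_i$ are i.i.d., nonconstant and independent of the traffic.*

*In particular, under Assumptions 1 and 2, the dual-lattice rule is stable if and only if $\Delta<4\mu$.*

*Proof.* Take $W_0=\delta_0$. Iterating the recursion gives
$$W_n=\max\Bigl\{W_0+S_n,\ \max_{1\le k\le n}(S_n-S_k)\Bigr\}. \tag{7}$$
Let $M_n=\max_{0\le k\le n}(S_n-S_k)$. By (5) and (7),
$$M_n\le\delta_n\le M_n+\delta_0+G.$$
Also $M_n\circ T^{-n}\uparrow W^*$. The event $\{W^*<\infty\}$ is invariant, so it has probability one or zero. In the first case the embedder is stable. In the second, $\delta_n\to\infty$ in probability.

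By the ergodic theorem, $W^*$ is finite if $\mathbb EX_1<0$ and infinite if $\mathbb EX_1>0$. Under (ii) the backward sums telescope, so $W^*\le g<\infty$.

Conversely, suppose $\mathbb EX_1=0$ and $W^*<\infty$. Set $I=W_1^*-W^*-X_1$, which lies in $[0,d_1]$. Then
$$\frac1n\sum_{j=0}^{n-1}I\circ T^j=\frac{W_n^*-W^*-S_n}{n}.$$
The left side tends to $\mathbb EI$ a.s., and the right side tends to zero in probability. Hence $I=0$ a.s., which is (ii) with $g=W^*$.

Finally, (ii) makes $S_n=g\circ T^n-g$ tight. If the $a_i$ are i.i.d., nonconstant and independent of the traffic, conditioning on the traffic gives, for each $x$,
$$\mathbb P(|S_n|\le x)\le\sup_y\mathbb P(|a_1+\dots+a_n-y|\le x).$$
The right side tends to zero by the central limit theorem, so (ii) fails. ∎

Case (ii) does occur for dependent bits. Take $d_i=\Delta/4$, alternating bits with a random phase, and $g=w_0\Delta/4$.

Table I applies the theorem to common rules. In its last row, $\varepsilon_i=(d_i-\delta_{i-1})^+$, and $q_w$ rounds up to $hw+\Delta\mathbb N_0$. Property (3) holds there because $d_i'\ge\alpha q_{w_i}(\varepsilon_i)\ge a_i$, while $d_i'>a_i$ forces $\varepsilon_i>0$ and hence $\delta_i=d_i'-\varepsilon_i<\alpha\Delta$.

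**Table I.** Exact criteria when the symbols and dither are i.i.d. and independent of the traffic.

| Rule | $\mathbb Ea_1$ | Stable if and only if |
|---|---|---|
| Dual lattice, $\mathbb P(w_i=1)=p\in(0,1)$ | $p\Delta/2$ | $\Delta<2\mu/p$ |
| $M\ge2$ equiprobable offsets $j\Delta/M$ | $(M-1)\Delta/(2M)$ | $\Delta<2M\mu/(M-1)$ |
| Uniform dither | $\Delta/2$ | $\Delta<2\mu$ |
| $d_i'=(1-\alpha)\varepsilon_i+\alpha q_{w_i}(\varepsilon_i)$, fair bits, $0<\alpha\le1$ | $\alpha\Delta/4$ | $\Delta<4\mu/\alpha$ |

### D. The steady state of a lattice rule

A **stationary regime** is a law of $(\omega,\delta_0)$ on $\Omega\times[0,\infty)$ that has first marginal $\mathbb P$ and is invariant under $(\omega,\delta_0)\mapsto(T\omega,\delta_1)$.

By (6), two trajectories with different initial residues never meet. Uniqueness therefore depends on how the residue spreads. Let $e(y)=\exp(2\pi\mathrm iy/\Delta)$, and define unitary operators on $L^2(\Omega)$ by
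$$V_kf=e(kX_1)\,f\circ T,\qquad k\in\mathbb Z.$$
Then $V_k^nf=e(kS_n)\,f\circ T^n$.

By ergodicity, a nonzero fixed vector of $V_k$ has constant modulus and is unique up to a scalar. Taking products and conjugates shows that the integers $k$ admitting such a vector form a group $\kappa\mathbb Z$, with $\kappa\ge0$.

**Theorem 3 (Stationary regimes).** *Consider a lattice rule under Assumptions 1 and 3, with $\mathbb Ea_1<\mu$. Let $U$ be uniform on $[0,\Delta)$ and independent of the input.*

*(a) The dwell $W^*+U$ defines a stationary regime. It is the only one if and only if $\kappa=0$.*

*(b) If $\kappa\ge1$, choose $u$ with $V_\kappa u=u$ and $|u|=1$. For $|z|=1$, let $\nu_z$ be the law of $(\omega,W^*+\langle\phi-W^*\rangle)$, where, given $\omega$, the phase $\phi$ is uniform on the $\kappa$ solutions of $u(\omega)e(\kappa\phi)=z$ in $[0,\Delta)$. The stationary regimes are exactly the mixtures of the $\nu_z$.*

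*(c) If $\kappa=0$, then a.s., for every $\delta_0$, the empirical law of $\delta_1,\dots,\delta_n$ converges weakly to the law of $W^*+U$.*

*(d) If the input is mixing and no $V_k$ with $k\ne0$ has an eigenfunction, then $\delta_n$ converges in law to $W^*+U$ for every $\delta_0$.*

*Proof.* **Reduction to the circle.** Since $S_n\to-\infty$, formula (7) shows that the Lindley sequences started from $\delta_0$ and from $W^*$ eventually agree. By (6), a.s. for every $\delta_0$ and all large $n$,
$$\delta_n=W_n^*+U_n,\qquad U_n:=\langle\delta_0+S_n-W_n^*\rangle. \tag{8}$$
In a stationary regime, the probability of $W_n^*\le\delta_n<W_n^*+\Delta$ does not depend on $n$. By (8), it equals one.

On this set the dwell is determined by $\omega$ and its residue $\phi$. Lemma 1 with $W_0=W^*$ shows that the set is preserved, and that the dynamics on it is
$$\widehat T(\omega,\phi)=(T\omega,\ \phi+X_1\bmod\Delta).$$
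Stationary regimes thus correspond bijectively to $\widehat T$-invariant laws $\nu$ with first marginal $\mathbb P$.

**Parts (a) and (b).** An independent uniform phase gives an invariant law, and the corresponding dwell is $W^*+U$.

For any invariant $\nu$, put $c_k(\omega)=\mathbb E_\nu[e(-k\phi)\mid\omega]$. Since $T$ is invertible, invariance gives $c_k\circ T=e(-kX_1)c_k$, that is, $V_kc_k=c_k$. Hence $c_k=0$ for $k\notin\kappa\mathbb Z$. If $\kappa=0$, the phase is therefore conditionally uniform.

Let $\kappa\ge1$. Translation by $X_1(\omega)$ maps the solutions of $u(\omega)e(\kappa\phi)=z$ onto those of $u(T\omega)e(\kappa\phi)=z$. So the $\nu_z$ are invariant, and they are clearly distinct.

For a general invariant $\nu$, the function $c_{j\kappa}$ is a constant multiple of $u^j$. Taking expectations shows that the constant is $\mathbb E_\nu Z^{-j}$, where $Z=u(\omega)e(\kappa\phi)$. Under $\nu_z$ the constant is $z^{-j}$. Thus $\nu$ has the same conditional Fourier coefficients as the mixture of the $\nu_z$ over the law of $Z$, and the two are equal.

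**Part (c).** For $\psi\in C_0[0,\infty)$, put $f=\psi(W^*)e(-kW^*)$. Then
$$\psi(W_n^*)\,e(kU_n)=e(k\delta_0)\,V_k^nf. \tag{9}$$
Apply the ergodic theorem for $\widehat T$, with uniform phase, to $f(\omega)e(k\phi)$. It shows that $n^{-1}\sum_{j=1}^nV_k^jf$ converges a.s. to a fixed vector of $V_k$. This vector is zero for $k\neq0$ and equals $\mathbb E\psi(W^*)$ for $k=0$.

Let $\psi$ range over a countable dense set. It follows that a.s., for every $\delta_0$, the empirical law of $(W_j^*,U_j)$ converges to the law of $(W^*,U)$ on $[0,\infty)\times\mathbb R/\Delta\mathbb Z$. The map $(x,y)\mapsto x+\langle y\rangle$ is continuous almost everywhere for that law. Now use (8).

**Part (d).** Taking expectations in (9) and arguing as above, it suffices to show that $V_k^n\to0$ weakly for $k\ne0$.

Let $A$ be a weak operator limit of a subsequence. For any events $E,E'$, mixing gives
$$\bigl|\mathbb E[\mathbf 1_{E'}\,A\mathbf 1_E]\bigr|\le\lim_n\mathbb P(T^{-n}E\cap E')=\mathbb P(E)\mathbb P(E').$$
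In the basis of normalized indicators of a finite partition, the squared moduli of the entries of $A$ therefore sum to at most one. Refining along a generating sequence of partitions shows that $A$ is Hilbert–Schmidt.

The operator $A$ commutes with the unitary $V_k$, so $A^*A$ does too. If $A\ne0$, the top eigenspace of $A^*A$ is finite-dimensional and $V_k$-invariant. It then contains an eigenfunction of $V_k$, which is excluded. Hence $A=0$. ∎

For the dual-lattice rule these conditions become explicit.

**Corollary 4 (Dual-lattice steady state).** *Consider the dual-lattice rule under Assumptions 1 and 2, with $\Delta<4\mu$.*

*(a) For each traffic law, $\kappa=0$ for all but countably many $\Delta$.*

*(b) Suppose the $d_i$ are i.i.d. The dwell chain has a unique stationary distribution if and only if $d_1$ is not concentrated on $(\Delta/k)\mathbb Z$ for any even $k\ge2$. It converges weakly to one common law from every start if and only if $d_1$ is not concentrated on a translate of any such grid. In both cases the law is that of $W^*+U$.*

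*Proof.* (a) Let $V_ku=u\ne0$ with $k\ge1$. Expand $u=\sum_Fu_F\chi_F$ over finite sets $F\subset\mathbb Z$, where $\chi_F=\prod_{i\in F}(-1)^{w_i}$ and $u_F$ depends only on the traffic.

Since $e(ka_1)=(-1)^{kw_1}$, the operator $V_k$ moves the component indexed by $F$ to $F+1$ if $k$ is even, and to $(F+1)\triangle\{1\}$ if $k$ is odd. The norms $\|u_F\|$ are square-summable and constant along orbits, so only finite orbits contribute.

For odd $k$, the $n$th image of $F$ is $(F+n)\triangle\{1,\dots,n\}$, whose size tends to infinity. For even $k$, only $F=\varnothing$ has a finite orbit. So $k$ is even and $u$ depends only on the traffic. Consequently $k/\Delta$ belongs to
$$\Lambda=\{\theta\in\mathbb R:\ v_\theta\circ T=\exp(2\pi\mathrm i\theta d_1)\,v_\theta\text{ for some traffic function }v_\theta\text{ with }|v_\theta|=1\}.$$

It remains to show that $\Lambda$ is countable. Consider the functions $v_\theta(\omega)\exp(2\pi\mathrm i\theta x)$ on $\{(\omega,x):0\le x<d_1(\omega)\}$, with measure $\mathbb P\times dx$. Each has squared norm $\mu$. For $\theta\ne\theta'$ and $v=v_\theta\overline{v_{\theta'}}$, their inner product is
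$$\frac{\mathbb E[v\circ T-v]}{2\pi\mathrm i(\theta-\theta')}=0.$$
An orthogonal family of nonzero vectors in a separable Hilbert space is countable.

(b) We have $\mathbb Ee(kX_1)=0$ for odd $k$, and $\mathbb Ee(kX_1)=\mathbb Ee(-kd_1)$ for even $k$.

Suppose this expectation has modulus below one. If $f,f'$ are bounded and depend on coordinates in $[-l,l]$, independence gives, for $n>2l+1$,
$$|\mathbb E[f'\,V_k^nf]|\le\|f\|_\infty\|f'\|_\infty\,|\mathbb Ee(kX_1)|^{n-2l-1}.$$
Hence $V_k^n\to0$ weakly, and $V_k$ has no eigenfunction.

For $k\neq0$, the modulus is one exactly when $k$ is even and $d_1$ is concentrated on a translate of $(\Delta/k)\mathbb Z$. Then $e(kX_1)$ is a constant $\zeta$, and $e(k\delta_n)=\zeta^ne(k\delta_0)$. This rules out a common limit from all starts. Together with Theorem 3(d), it proves the convergence claim.

In the latter case $V_kf=\zeta\,f\circ T$. Since $T$ is mixing, a nonzero fixed vector exists exactly when $\zeta=1$, which means that $d_1$ lies on the grid itself. So $\kappa=0$ exactly when no such grid carries $d_1$.

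The variable $W^*+U$ is independent of the future input, so its law is stationary for the chain. Every stationary distribution yields a stationary regime, which gives uniqueness when $\kappa=0$. When $\kappa\ge1$ we may take $u=1$. Under each $\nu_z$ the dwell is then independent of the future input and satisfies $e(\kappa\delta_0)=z$. This gives distinct stationary distributions. ∎

### E. The optimal ceiling and the operating window

When its buffer is deep, the dual-lattice rule uses the IPDs $0$ and $h$ equally often. The same rate can be carried in less time by using $0$ more often and larger multiples of $h$ occasionally. This calls for long codewords, and a late packet could interrupt one. We avoid interruptions by coding only over packets that are already waiting.

For $L\ge2$, let $K_L$ be the least $K$ with $\binom{L-1+K}{K}\ge2^L$. This coefficient counts the vectors in $\mathbb N_0^{L-1}$ with sum at most $K$. Fix an injection $\mathcal C_L$ from $\{0,1\}^L$ into the vectors with sum at most $K_L$.

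**The gated embedder.** Packets are sent in batches. Suppose packet $k$ has just completed a batch, starting with $k=0$. Let $N=\#\{i>k:t_i\le t_k'\}$ be the number of waiting packets.

1. If $N\le1$, the next batch is packet $k+1$ alone. Its output IPD is the least point of $h(w_{k+1}+3\mathbb N_0)$ for which $t_{k+1}'\ge t_{k+1}$.

2. If $N\ge2$, put $j=\lfloor\log_2N\rfloor$ and $L=2^j$. The next $L$ packets form a batch with output IPDs
$$(d_{k+1}',\dots,d_{k+L}')=h\,\bigl(3j-1,\ \mathcal C_L(w_{k+1},\dots,w_{k+L})\bigr).$$

The rule is causal, and its only parameter is $\Delta$.

The decoder rounds each received IPD to the nearest multiple of $h$, and reads the first index of each batch modulo 3. A residue of 0 or 1 is the bit of a single-packet batch. A residue of 2 marks a header $3j-1$, which gives the batch length. The decoder then inverts $\mathcal C_L$.

The function $H$ increases continuously from $0$ to $\infty$, so $H(m_*)=1$ defines $m_*$ uniquely. Recall that $\beta=2/m_*$.

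**Theorem 5 (Optimal ceiling).** *Under Assumptions 1 and 2, a stable $\Delta$-decodable embedder exists if and only if $\Delta<\beta\mu$. More precisely:*

*(a) If $\Delta<\beta\mu$, the gated embedder is stable and $\Delta$-decodable with a blind decoder. Its dwell is bounded, for all bit sequences at once, by a finite stationary function of the traffic.*

*(b) If $\Delta\ge\beta\mu$, no $\Delta$-decodable embedder is stable. This holds even if the embedder and decoder know the whole traffic in advance and the output IPDs are arbitrary nonnegative reals.*

*Proof of (a).* The hypothesis says $hm_*<\mu$. Choose $m>m_*$ and $b$ with $hm<b<\mu$.

**Long batches are efficient.** By Stirling's formula,
$$\frac1L\log_2\binom{L-1+\lfloor mL\rfloor}{\lfloor mL\rfloor}\to H(m)>1 .$$
So $K_L\le mL$ for large $L$. A batch of size $L\ge2$ takes time $t_{k+L}'-t_k'\le h(3\log_2L+K_L)$. Hence there is a power of two $L_0\ge2$ such that every batch of size $L\ge L_0$ takes time at most $bL$. Call these batches *long* and the others *short*.

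**Short batches have a small backlog.** If the batch after packet $k$ is short, then $N<L_0$, so $t_k'<t_{k+L_0}$. Such a batch ends by time $\max(t_k',t_{k+1})+C$, for a constant $C$ depending only on $h$ and $L_0$. Enlarge $C$ so that $C\ge\delta_0$. Then
$$t_p'\le t_{p+L_0}+C\qquad\text{if $p=0$ or $p$ belongs to a short batch.} \tag{10}$$

**A stationary bound.** Define
$$D_n=C+\sup_{p\in\mathbb Z,\ p\le n}\bigl[t_{p+L_0}-t_n+b(n-p)\bigr],\qquad R_n=\#\{i>n:\ t_i\le t_n+D_n\}.$$
The pair $(D_n,R_n)$ is stationary and depends only on the traffic. By the ergodic theorem, $D_n$ is finite because $b<\mu$, and $R_n$ is finite because $t_i\to\infty$.

If packet $n$ belongs to a short batch, (10) gives $\delta_n\le D_n$.

Suppose instead that it belongs to a long batch $k+1,\dots,k+L$. Let $p\le k$ be the last earlier packet in a short batch, or $p=0$ if there is none. All batches between $p$ and $k$ are long, so $t_k'\le t_p'+b(k-p)$. By (10),
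$$t_k'+b(n-k)\le t_n+D_n. \tag{11}$$
Every packet of the batch arrived by time $t_k'\le t_n+D_n$. Therefore $k+L-n\le R_n$, and
$$t_n'\le t_k'+bL\le t_n+D_n+bR_n .$$
In both cases $\delta_n\le D_n+bR_n$, which proves stability.

**Decoding.** Jitter below $\Delta/4=h/2$ changes no rounded index. So the first $n$ IPDs reveal the bits of all completed batches.

If packet $n$ is in a short batch, fewer than $L_0$ of the first $n$ bits are missing. If it is in a long batch, then $t_n\le t_k'$, and (11) gives $n-k\le D_n/b$. The number of missing bits is therefore tight, which implies (4). ∎

The converse counts output sequences. A count based only on total duration would leave equality open. We also use the fact that a stable output must repeatedly pass close to the input, which removes an exponential factor from the count.

*Proof of (b).* Write $m=m_*$, so that $\mu\le hm$. Suppose a stable $\Delta$-decodable embedder exists. Choose $B$ with $\mathbb P(\delta_i>B)\le1/16$ for all $i\ge0$.

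**A reference law.** Let $\mathsf p(s)=m^s/(1+m)^{s+1}$ on $\mathbb N_0$, and put $\lambda=\log_2(1+1/m)$. Since $H(1/3)=8/3-\log_23>1$, we have $m<1/3$ and $\lambda>2$. The equation $H(m)=1$ gives, for $s\in\mathbb N_0^n$ with coordinate sum $|s|$,
$$\mathsf p^{\otimes n}(s)=2^{-n-\lambda(|s|-mn)}. \tag{12}$$

By the central limit theorem, there is an $\ell$ such that a sum of $\ell$ independent $\mathsf p$-variables lies in any given interval of length $2B/h+1$ with probability at most $2^{-8}$. Fix
$$\eta=\frac1{4\ell(1+\lambda)},$$
and take $n=J\ell$ with $J\to\infty$.

**A likely event.** Split packets $1,\dots,n$ into $J$ consecutive groups of size $\ell$. Call group $j$ *calm* if $\delta_{(j-1)\ell}\le B$ and $\delta_{j\ell}\le B$. Let $E$ be the event that:

- at least $J/2$ groups are calm;
- $t_n'-t_0'\le h(m+\eta)n$;
- the decoding event in (4) occurs.

Each group fails to be calm with probability at most $1/8$. By Markov's inequality, the first condition fails with probability at most $1/4$. The second holds with probability tending to one, by tightness and the ergodic theorem. So does the third, by hypothesis. Thus
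$$\mathbb P(E)\ge3/4-o(1). \tag{13}$$

**Rounded outputs determine the message.** Fix the traffic and the key. Write $d_i'/h=s_i+r_i$, with $s_i\in\mathbb N_0$ and $r_i\in[0,1)$.

If two outcomes in $E$ have the same vector $s=(s_1,\dots,s_n)$, their output IPDs differ by less than $h$ in each coordinate. The midpoint of the two output vectors is then at distance less than $\Delta/4$ from both, in each coordinate. By (4), their first $\lceil(1-\eta)n\rceil$ bits agree. It therefore suffices to count the vectors $s$ that occur on $E$.

**Case 1: $\sum_ir_i>J/4$.** Here $|s|\le(m+\eta)n-J/4$. By (12) and $\lambda>2$, each such vector has reference mass at least $2^{-n-\lambda\eta n+J/2}$. There are at most $2^{n+\lambda\eta n-J/2}$ of them.

**Case 2: $\sum_ir_i\le J/4$.** The $r_i$ sum to more than one in at most $J/4$ groups. So at least $J/4$ groups are calm and have $r_i$ summing to at most one. In such a group, (1) shows that the sum of the $s_i$ lies in
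$$I_j=\Bigl[\frac{\tau_j-B}h-1,\ \frac{\tau_j+B}h\Bigr],\qquad\tau_j=t_{j\ell}-t_{(j-1)\ell}.$$

These intervals depend only on the fixed traffic. Under $\mathsf p^{\otimes n}$ the group sums are independent. By a union bound over sets of groups, the vectors with at least $J/4$ group sums in their intervals have total mass at most
$$2^J(2^{-8})^{J/4}=2^{-J}.$$
By (12), each vector occurring on $E$ has mass at least $2^{-n-\lambda\eta n}$. This case thus contributes at most $2^{n+\lambda\eta n-J}$ vectors.

**Conclusion.** Given the traffic and the key, each string of $\lceil(1-\eta)n\rceil$ bits has probability at most $2^{-(1-\eta)n}$. Hence
$$\mathbb P(E)\le2\cdot2^{n+\lambda\eta n-J/2}\cdot2^{-(1-\eta)n}=2^{1-J/4}\to0,$$
contradicting (13). ∎

Now suppose the jitter on each IPD is $\mathcal N(0,\sigma^2)$, and let $Q$ be the Gaussian tail function. Each lattice index is misread with probability at most $2Q(\Delta/(4\sigma))$, the bound used in [1]. The gated embedder is therefore stable, with per-IPD misreading probability at most $\epsilon$, throughout the window
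$$\Delta\in\bigl[\,4Q^{-1}(\epsilon/2)\,\sigma,\ \ \beta\mu\,\bigr). \tag{14}$$

This is not a bound on the bit-error rate. One misread index can corrupt a batch, and a misread first index can destroy batch synchronization.

## V. Worked Examples

The following values are computed from the theorems. No new simulations were run.

### A. Mean dwell of dual-lattice QIM

For i.i.d. IPDs with a density and $\rho=\Delta/(4\mu)<1$, Corollary 4 gives the steady-state mean $\Delta/2+\mathbb EW^*$. For Poisson traffic, the Pollaczek–Khinchine formula turns this into
$$\mathbb E\delta_\infty=\frac\Delta2+\frac{\rho\Delta}{4(1-\rho)}.$$

For other laws with finite variance, Kingman's inequality [23] states that $\mathbb EW^*\le\operatorname{Var}(X_1)/(2|\mathbb EX_1|)$. Table II compares the resulting intervals with the lognormal simulations reported in [1].

**Table II.** Mean dwell for $\mu=20$. All entries are in milliseconds.

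| $\Delta$ | IPD standard deviation | Proved interval | Reported in [1] |
|---|---|---|---|
| 24 | 10 | $[12,\ 16.9]$ | 12.3 |
| 40 | 10 | $[20,\ 30]$ | 23.4 |
| 72 | 10 | $[36,\ 142]$ | 132 |
| 72 | 20 | $[36,\ 217]$ | 194 |

### B. A fixed-block rule without headers

Part of the gain is available with bounded error propagation. Since $\binom{22}{6}=74613>2^{16}$, each block of 16 bits can be mapped injectively to a vector $s\in\mathbb N_0^{16}$ with sum at most 6. Send packet $i$ at the earliest feasible IPD in $h(s_i+7\mathbb N_0)$, and decode the indices modulo 7.

Property (3) holds with $a_i=hs_i$ and $G=7h$. Any $j$ consecutive offsets sum to at most $3hj/8+12h$. By (5) and (7), the dwell is at most a constant plus the waiting time of a queue with constant service $3h/8$. The rule is therefore stable for $\Delta<16\mu/3$, and a misread IPD affects only its own block.

For $\mu=20$ ms, $\sigma=2$ ms and $\epsilon=10^{-2}$, the lower end of (14) is about 20.6 ms. The upper end is 80 ms for dual-lattice QIM. The block rule guarantees about 106.7 ms, and the gated embedder reaches about 136.1 ms.

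## VI. Conclusion

For stationary ergodic traffic with finite positive mean and independent fair bits, dual-lattice QIM is stable exactly when $\Delta<4\mu$. Its dwell stays within one step of a classical waiting time, and its stationary regimes are determined by the residue modulo $\Delta$.

Over all embedders with the same rate and worst-case jitter margin, the exact condition is $\Delta<\beta\mu$, with $\beta\approx6.807$. A causal rule that uses no traffic statistics covers this whole range, and advance knowledge of the traffic does not enlarge it.

For the gated embedder we proved tightness, but not convergence to a steady state or optimality of the mean dwell. We also imposed no invisibility constraint and assumed no packet loss. The best ceiling under those requirements, or under a bit-error target with unbounded jitter, is not determined here.
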